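\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\Val}{{\rm Val}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\vsig}{v_{\rm sig}}
\newcommand{\nbos}{{n_{bos}}}
\newcommand{\emax}{E_{max}}
\newcommand{\Es}{E_{\rm sig}}
\newcommand{\En}{E_{\rm noise}}
\newcommand{\psiin}{\Psi_{\rm input}}

\begin{document}
\title{Faster Classical and Quantum Algorithms for\\ Tensor Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give quantum and classical algorithms for the spiked tensor problem that use fewer qudits than the spectral algorithm underlying the known quartic quantum speedup. Let the signal strength be $\beta N^{-p/4}$, with $\beta$ a small constant. For order $p=4$, the quantum algorithm detects and recovers the signal in time roughly $N^{1/(192\beta^2)}$, and we find an explicit exponent for every $p\geq 3$. We also prove a lower bound on the largest eigenvalue of the noise Hamiltonian of the spectral algorithm. It follows that, however good a norm bound that algorithm is given, our quantum speedup over it is of power more than $35$ for $p=3$, more than $28$ for $p=4$, and more than $4$ for every $p$. For $p=3,4$, even our classical algorithm has a smaller exponent than the earlier quantum algorithm. The separation between our own two algorithms is quartic.
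\end{abstract}

\section{Introduction}
Tensor principal component analysis is the task of finding a rank-one signal in a noisy tensor. In the spiked tensor model of Ref.~\cite{RM}, one observes
\be
T_0=\lambda \vsig^{\otimes p}+G,
\ee
where $\vsig\in\mathbb R^N$ has length $\sqrt N$ and $G$ has independent standard Gaussian entries. Detection means distinguishing $T_0$ from pure noise, and recovery means approximating $\vsig$. The known polynomial time algorithms need $\lambda$ to be at least of order $N^{-p/4}$, so we write
\be
\lambda=\beta N^{-p/4},\qquad \tau=\beta^{-4/(p-2)}.
\ee

Wein, El Alaoui and Moore \cite{WEM} and Hastings \cite{H20} gave spectral algorithms which handle smaller $\beta$ by spending more time. In Ref.~\cite{H20}, the tensor defines a Hamiltonian $H(T_0)$ on $\nbos$ bosons. The signal contributes an energy $E_0$, the eigenvalues of $H(G)$ are at most some $\emax$ with high probability, and $\nbos$ is taken large enough that
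\be
\label{old}
E_0\geq(1+c)\emax
\ee
for some $c>0$. The classical runtime is about $N^{\nbos}$. The main theorem of Ref.~\cite{H20} gives, under the same condition, a quantum runtime of about $N^{\nbos/4}$. At fixed $\beta$, this is a quartic speedup.

The quantum algorithm has since been simplified, optimized, and extended to planted $k$XOR \cite{SOKB,Fontana,SH}, with the speedup remaining quartic. The bound $\emax$ has also improved. Kothari and Xu \cite{KX} removed a logarithmic factor from it for the closely related Kikuchi matrices of Ref.~\cite{WEM}, so that $O(\tau)$ bosons suffice; see also Refs.~\cite{BCSV,BKNPW}. Li \cite{Li} obtained polynomial time at every fixed $\beta$ by counting hypergraphs, without optimizing the exponent. Hastings \cite{H26} proposed a quadratic classical speedup and a twelfth-power quantum speedup over the original classical algorithm, with proofs for detection only. As a note added to that paper explains, those speedups are no longer provable once the better norm bound is used. They would need an unproven property of the density of states.

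In this paper we prove speedups of this kind for both detection and recovery, in a form that no future norm bound can undo. There are two main results. First, for every $p\geq3$ we give a quantum and a classical algorithm with runtimes
\be
N^{(\omega_p+\delta)\tau/4}\qquad\text{and}\qquad N^{(\omega_p+\delta)\tau},
\ee
where $\omega_p$ is an explicit constant, $\delta>0$ is arbitrary, and $\beta$ is any sufficiently small constant. Second, we show that Eq.~(\ref{old}), with {\it any} valid $\emax$, forces $\nbos\geq(\nu_p-\delta)\tau$ for an explicit $\nu_p>\omega_p$. So the exponent $\nbos/4$ of Ref.~\cite{H20} is divided by at least $\nu_p/\omega_p$ as $\beta\to0$. The first few values are as follows.
\[
\begin{array}{c|cccc}
p&3&4&5&6\\ \hline
\omega_p&1/(108\sqrt3)&1/48&\approx0.0353&\approx0.0497\\
\nu_p&3/64&4/27&\approx0.0930&\approx0.1518\\
\text{power of speedup, }4\nu_p/\omega_p&81\sqrt3/4\approx35.07&256/9\approx28.44&\approx10.5&\approx12.2
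\end{array}
\]

Let us be clear about the scope. The last row compares with the classical spectral algorithm run under Eq.~(\ref{old}), which is also the baseline in Refs.~\cite{H20,H26}. We do not determine whether $H(T_0)$ has a useful outlier when $E_0<\emax$. Compared with our own classical algorithm, the quantum speedup is still quartic. Finally, we treat fixed $\beta$. This is the regime in which the quartic speedup is stated in Ref.~\cite{H20}, although the runtime bound there also allows $\beta$ to decay with $N$.

The idea is to change the Hamiltonian. A power of $H$ is a sum of tensor networks on a fixed number of wires. Some networks occur far more often than others, and the noise is inflated by pairings of a tensor with another copy of itself. We instead add up all networks of a given size exactly once, with independent noise at the different vertices. The signal is then proportional to the number of networks, while the norm of the noise is essentially the square root of that number. For odd $p$, we gain further by allowing interactions in the shape of a tree, of which the two-tensor interaction of Ref.~\cite{H20} is the smallest.

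Many ingredients come from earlier work. The chosen input state and the use of amplitude amplification are from Ref.~\cite{H20}, and making that state independent of the Hamiltonian is from Ref.~\cite{SOKB}. Spectral methods built on tensor networks appear in Ref.~\cite{MW}. That the number of networks governs the signal-to-noise ratio is suggested in Ref.~\cite{H20} and developed in Refs.~\cite{KMW,Li}. Our Hamiltonian is an analogue of the matrix of self-avoiding walks \cite{Mas}, combined with a form of color coding \cite{AYZ}, and our norm bound is modeled on Haagerup's inequality \cite{Haa}. Trace monoids, which we use for counting, are known to describe the limiting spectrum of Kikuchi matrices \cite{BKNPW}; see also Ref.~\cite{OTY}.

\subsection{Definitions and Notation}
Let $u=\vsig/\sqrt N$. This is an arbitrary real unit vector, independent of $G$, and
\[
N^{-p/4}T_0=\beta u^{\otimes p}+N^{-p/4}G .
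\]
We call this the spiked case, and $T_0=G$ the unspiked case. The algorithms know $\beta$. An algorithm {\it achieves detection and recovery} if, with high probability, it names the correct case and, in the spiked case, outputs $y$ with $|\langle y|u\rangle|/|y|=1-o(1)$.

``With high probability'' means with probability tending to $1$ as $N\to\infty$ with all other parameters fixed. Constants in asymptotic notation in $N$ may depend on those parameters. We write $\Vert\cdot\Vert$ for the operator norm and $|\cdot|$ for the Euclidean norm or the size of a set. Time counts arithmetic operations and one- and two-qubit gates. Throughout,
\[
\epsilon=1/(16p).
\]

\subsection{Outline}
Section \ref{recovery} reduces recovery to finding a matrix weakly correlated with $u$. Section \ref{spectral} defines the Hamiltonian and shows that its large eigenvalues give detection and recovery. The random matrix estimates are in section \ref{spectrum}, including the lower bound on $\nbos$, theorem \ref{lower}. Section \ref{algs} gives the algorithms for a given number of qudits. Section \ref{networks} finds how many qudits are needed. The final runtime bound is theorem \ref{main}, and the comparison with Ref.~\cite{H20} is corollary \ref{compare}.

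\section{Recovery}
\label{recovery}
We use one step of the tensor power method, as in Refs.~\cite{RM,WEM}. The matrices in the following lemma may depend on $G$.

\begin{lemma}
\label{boost}
In the spiked case, suppose we know, to within $N^{-2}$ in each entry, $O(1)$ real positive semi-definite $N$-by-$N$ matrices of trace at most $1$. Suppose that one of them, $\sigma$, obeys $\langle u|\sigma|u\rangle=\Omega(N^{-4\epsilon})$. Then with high probability we can recover $u$ in time $O(N^{p+2})$.
\end{lemma}
\begin{proof}
Symmetrize the estimates. The estimate of $\sigma$ is within $1/N$ of $\sigma$ in operator norm, so the absolute values of its eigenvalues sum to at most $2$. Hence one of its unit eigenvectors $x$ has $\langle x|u\rangle^2=\Omega(N^{-4\epsilon})$, and so $|\langle x|u\rangle|^{p-1}=\Omega(N^{-1/8})$.

For every $x$ in an eigenbasis of every estimate, contract $N^{-p/4}T_0$ with $x^{\otimes(p-1)}$. With high probability, $|\langle G|x_1\otimes\cdots\otimes x_p\rangle|=O(\sqrt N)$ simultaneously for all unit vectors $x_i$ \cite{TS}. So each contraction equals $\beta\langle x|u\rangle^{p-1}u$ up to an error of norm $O(N^{-1/4})$. Output the longest one.
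\end{proof}

\section{Spectral Algorithm}
\label{spectral}
\subsection{Hamiltonian Definition}
A {\it network} has a finite set $V$ of vertices, each with $p$ numbered ports, together with numbered input and output terminals. Its edges form a perfect matching of all the ports and terminals. Two networks are the same if a bijection of their vertices preserves the edges and all the numbers. Placing a tensor at each vertex of a network $\Gamma$ and contracting gives a matrix $\Val(\Gamma)$ from the inputs to the outputs. We write $\Gamma_2\Gamma_1$ for the network formed by joining the outputs of $\Gamma_1$ to the inputs of $\Gamma_2$. For $S\subseteq V$, the {\it cut} $\partial S$ is the set of edges with exactly one end in $S\cup\{\text{inputs}\}$.

A {\it piece} of arity $a\geq1$ is a network with $a$ inputs, $a$ outputs, and no edge between two terminals, such that $|\partial S|>a$ whenever $\emptyset\neq S\neq V$. The two trivial cuts have exactly $a$ edges. A piece is connected, since if no edge joins $S$ to $V\setminus S$ then $|\partial S|+|\partial(V\setminus S)|=2a$.

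Our main example is a {\it tree piece}. Here the edges between vertices form a tree, and each vertex is adjacent to equally many inputs and outputs. Every cut contains $a$ of the terminal edges, and a nontrivial cut also contains a tree edge, so this is a piece. For even $p$, a tree piece has just one vertex, as a leaf would have an odd number of terminals. Every term of the Hamiltonian $H$ of Ref.~\cite{H20} is a tree piece, with one vertex for even $p$ and two for odd $p$.

Fix a finite set $\mathcal P$ of pieces, closed under renumbering the inputs, renumbering the outputs, and exchanging inputs with outputs. A {\it heap} on $\ell$ wires is a network obtained by applying a sequence of pieces of $\mathcal P$ to some of the wires, and then permuting the outputs. The sequence may be empty. (The terminology is borrowed from Ref.~\cite{Vie}.) Edges joining two vertices of the same piece are {\it internal}. All other edges are directed from the input side to the output side. Every vertex of a heap is connected to an input.

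\begin{lemma}
\label{cuts}
Every cut of a heap $\Gamma$ on $\ell$ wires has at least $\ell$ edges. If $|\partial S|=\ell$, then $\Gamma=\Gamma_2\Gamma_1$ for heaps $\Gamma_1,\Gamma_2$, where $\Gamma_1$ has vertex set $S$. Further, the network $\Gamma$ determines its pieces and the directions of its edges.
\end{lemma}
\begin{proof}
By Menger's theorem, a piece of arity $a$ has $a$ edge-disjoint paths from inputs to outputs. Concatenating them gives $\ell$ edge-disjoint paths through $\Gamma$, which traverse every directed edge forwards. Each path crosses each cut, so $|\partial S|\geq\ell$.

If equality holds, each path crosses exactly once and no other edge is cut. Then the part of $S$ in any piece of arity $a$ defines a cut of that piece with $a$ edges, so it is empty or the whole piece. Also, no directed edge enters $S$ from another vertex. So the pieces in $S$ can be applied first, which gives the factorization.

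Conversely, every directed edge lies in the cut defined by some initial segment of the sequence of pieces. So the internal edges are those in no cut of size $\ell$, and any cut of size $\ell$ containing an edge gives its direction.
\end{proof}

Let $h_k$ be the number of heaps on $\ell$ wires with $k$ vertices, and define the finite growth rate
\be
\rho_\ell=\limsup_{k\to\infty}h_k^{1/k}.
\ee

Next we split the data. Let $s=\lceil\ell/p\rceil$ and let $K$ be an integer. Take $T_0$ together with $K+s-1$ fresh tensors distributed as $G$, mix them by an orthogonal matrix whose first column has all entries $(K+s)^{-1/2}$, and multiply by $N^{-p/4}$. In the spiked case this gives
\be
X_i=\alpha u^{\otimes p}+Z_i,\qquad \alpha=\beta/\sqrt{K+s},\qquad i=1,\ldots,K+s,
\ee
where the $Z_i$ are independent copies of $N^{-p/4}G$. In the unspiked case $X_i=Z_i$. We keep the last $s$ tensors for the input state. If the vertices of $\Gamma$ have colors in $\{1,\ldots,K\}$, then $\Val(\Gamma,X)$ denotes its value with $X_i$ at the vertices of color $i$. Our Hamiltonian, on $\ell$ qudits of dimension $N$, is
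\be
B(X)=\sum_{\Gamma}\Val(\Gamma,X),
\ee
where the sum is over all heaps with $k$ vertices and all colorings of them by {\it distinct} colors. The mirror image of a heap is a heap, so $B(X)$ is real and symmetric.

\subsection{Detection and Recovery}
We use two estimates that are proven in section \ref{spectrum}.

\begin{theorem}
\label{norm}
Suppose that $h_j\leq C\bar\rho^{\,j}$ for all $j\geq0$. Then with high probability
\be
\Vert B(Z)\Vert\leq\En\equiv2C(k+1)\binom{\ell+pk}{\ell}(K\bar\rho)^{k/2}.
\ee
\end{theorem}

\begin{lemma}
\label{piece}
Let $P$ be a piece of arity $a$ with $m$ vertices of distinct colors. For any $\delta>0$, with high probability $\Vert\Val(P,Z)\Vert\leq N^\delta$ and, in the spiked case,
\[
\bigl\Vert\Val(P,X)-\Val(P,Z)-\alpha^m(|u\rangle\langle u|)^{\otimes a}\bigr\Vert\leq N^{-1/5}.
\]
\end{lemma}

Hence with high probability all such pieces have norm at most $N^{\epsilon/k}$, both on $X$ and on $Z$. Any product of at most $k$ of them then has norm at most $N^\epsilon$, and $\Vert B(X)\Vert=O(N^\epsilon)$.

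For the rest of this section assume that
\be
\label{new}
\beta^2\rho_\ell>1 .
\ee
This takes the place of Eq.~(\ref{old}). The energy of the signal alone is
\[
\Es=h_k\,K(K-1)\cdots(K-k+1)\,\alpha^k .
\]
Choose $\bar\rho$ with $\rho_\ell<\bar\rho<\beta^2\rho_\ell^2$, and then $C$ as in theorem \ref{norm}. As $K\to\infty$, the ratio $\Es/\En$ tends to $h_k(\beta/\sqrt{\bar\rho})^k$ divided by a polynomial in $k$. This is unbounded in $k$. So we can fix $k$ and then $K$, both independent of $N$, such that
\be
\Es\geq4\En .
\ee

Let $\Pi$ project onto the eigenspace of $B(X)$ with eigenvalues at least $3\En$. Let $W$ range over the values $\Val(\Gamma,X)$ of heaps with at most $k$ vertices of distinct colors. Given a unit vector $\psi$ on the $\ell$ qudits, and possibly further idle qudits, let $\sigma_{W,j}(\psi)$ be the reduced density matrix on qudit $j$ of the subnormalized vector $N^{-\epsilon}W\psi$. There are $O(1)$ such matrices.

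\begin{theorem}
\label{detrec}
In the spiked case, with high probability the following hold.
\begin{itemize}
\item[(a)] $|\Pi u^{\otimes\ell}|^2=\Omega(N^{-\epsilon})$.
\item[(b)] For every real unit vector $\psi$ with $|B(X)\psi|\geq\frac32\En$, there are $W,j$ with $\langle u|\sigma_{W,j}(\psi)|u\rangle=\Omega(N^{-4\epsilon})$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Expand $\langle u^{\otimes\ell}|B(X)|u^{\otimes\ell}\rangle$ by choosing signal or noise at each vertex. The terms with no noise sum to $\Es$. Consider a term with noise on a nonempty set $U$ that spans $e$ edges. Apart from a power of $\alpha$, it has mean zero and variance $N^{e-p|U|/2}$. Some edge leaves $U$, so this is at most $N^{-1/2}$. There are $O(1)$ terms, so with high probability
\[
4\En-o(1)\leq\langle u^{\otimes\ell}|B(X)|u^{\otimes\ell}\rangle\leq3\En+\Vert B(X)\Vert\,|\Pi u^{\otimes\ell}|^2 .
\]

(b) By theorem \ref{norm}, $|(B(X)-B(Z))\psi|\geq\En/2$. In each heap, change the pieces from $Z$ to $X$ one at a time, starting from the inputs. This writes $B(X)-B(Z)$ as a sum of $O(1)$ terms
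\[
W'\bigl(\Val(P,X)-\Val(P,Z)\bigr)W,
\]
with $W$ as above and $\Vert W'\Vert\leq N^\epsilon$. If $P$ acts on wire $j$, then by lemma \ref{piece} such a term applied to $\psi$ has norm at most $O(N^\epsilon)\,\bigl|\,|u\rangle_j\langle u|W\psi\bigr|+o(1)$. So $\bigl|\,|u\rangle_j\langle u|W\psi\bigr|=\Omega(N^{-\epsilon})$ for some $W,j$, as claimed.
\end{proof}

\section{Spectrum of Random Hamiltonians}
\label{spectrum}
\subsection{Sum over Heaps}
For any colored network $D$, now allowing repeated colors, let $[D]$ be $\Val(D,Z)$ with each product of Gaussian variables replaced by its Wick-ordered product. We use the following standard facts \cite[Chapter 3]{Jan}. A nonempty Wick product has mean zero. For independent variables it is the ordinary product. The product of two Wick products is a sum over all partial pairings of the variables of the first with those of the second; each term is the product of the covariances of the pairs, times the Wick product of the unpaired variables.

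Let $\Gamma$ be a colored heap and let $D$ be a colored network with $\ell$ outputs. The last fact gives
\be
\label{wick}
[\Gamma][D]=\sum_{S,\phi}N^{L-p|S|/2}\,[D'] .
\ee
Here $S$ is a set of vertices of $\Gamma$, and $\phi$ is a color-preserving injection of $S$ into the vertices of $D$. To define $L$ and $D'$, identify the inputs of $\Gamma$ with the outputs of $D$, and the ports of each $x\in S$ with those of $\phi(x)$. Call the resulting $\ell+p|S|$ points {\it junctions}. Each junction lies on one edge of $\Gamma$ and one edge of $D$. Delete the vertices in $S$ and $\phi(S)$, and join the edges at the junctions. What remains is the network $D'$ together with $L$ closed loops.

\begin{lemma}
\label{step}
Each coefficient in Eq.~(\ref{wick}) is either $1$ or at most $N^{-1/2}$. If it is $1$, then $|\partial S|=\ell$, and any two junctions joined by an edge of $\Gamma$ are also joined by an edge of $D$.
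\end{lemma}
\begin{proof}
The number of edges of $\Gamma$ joining two junctions is $(\ell+p|S|-|\partial S|)/2$. By lemma \ref{cuts} this is at most $p|S|/2$. A closed loop alternates between such edges and edges of $D$. So $L\leq p|S|/2$, and equality requires that $|\partial S|=\ell$ and that each such edge lies on a loop of length two.
\end{proof}

\begin{proof}[Proof of theorem \ref{norm}]
Fix $D$, and expand $B(Z)[D]=\sum_\Gamma[\Gamma][D]$ by Eq.~(\ref{wick}). We first count the terms $(\Gamma,S,\phi)$ with coefficient $1$ and $|S|=j$. For these, $\Gamma=\Gamma_2\Gamma_1$ as in lemma \ref{cuts}, and exactly $\ell$ junctions lie on edges of $\partial S$. Call those junctions {\it marked}.

List the junctions by exploring $D$, as follows. The list starts with the outputs of $D$, and we process its entries in order. If an entry is marked, do nothing. Otherwise follow its edge in $D$ and, if this reaches a new vertex, append the $p$ ports of that vertex. By lemma \ref{step}, this follows exactly the edges of $\Gamma$ that join two junctions. Each vertex of $S$ is connected to an input by such edges, so all $\ell+pj$ junctions are listed. Given $D$, the positions of the $\ell$ marked entries determine the whole exploration. Hence they determine $\phi$ and the colored heap $\Gamma_1$, whose outputs we number in the order of the list. There are at most $h_{k-j}K^{k-j}$ choices for the colored heap $\Gamma_2$. So, with $R=K\bar\rho$, the number of these terms is at most
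\be
\label{count}
\binom{\ell+pk}{\ell}\,C R^{k-j}.
\ee

Let $v(D)$ be the number of vertices of $D$. Give a formal sum $\sum c_D[D]$ with $c_D\geq0$ the weight $\sum c_DR^{-v(D)/2}$. Since $v(D')=v(D)+k-2j$, the terms with coefficient $1$ have total weight at most that of $[D]$ times
\[
\sum_{j=0}^k\binom{\ell+pk}{\ell}CR^{k-j}R^{-(k-2j)/2}=\En/2 .
\]
There are $O((1+v(D))^k)$ other terms, each with weight $O(N^{-1/2})$ times that of $[D]$.

Start from the network with $\ell$ bare wires and multiply by $B(Z)$ a total of $q=2\lceil\log^2N\rceil$ times. Every $D$ that appears has $v(D)\leq qk$, so we obtain an expansion of $B(Z)^q$ of weight at most $(\En/2+o(1))^q$. Now $\expec\,\tr[D]$ vanishes if $D$ has a vertex, and is at most $N^\ell$ otherwise. Hence
\[
\expec\,\tr\bigl(B(Z)^q\bigr)\leq N^\ell(\En/2+o(1))^q .
\]
By Markov's inequality, $\Pr[\Vert B(Z)\Vert>\En]\leq N^\ell(1/2+o(1))^q=o(1)$.
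\end{proof}

\subsection{Single Pieces}
For one piece, a cruder estimate is enough. The following max-flow argument is standard; see Ref.~\cite{H17}.

\begin{lemma}
\label{flow}
Let $M$ be the value of a fixed network with $e$ edges and minimum cut $w$, whose vertices carry independent standard Gaussian tensors of arbitrary orders. For any $\delta>0$, with high probability $\Vert M\Vert\leq N^{(e-w)/2+\delta}$.
\end{lemma}
\begin{proof}
The quantity $\expec\,\tr((M^TM)^q)$ involves $2q$ copies of the network. It is a sum over choices of a pairing $\pi_x$ of the copies at each vertex $x$. The terminals carry fixed pairings $\pi_{\rm in}$ and $\pi_{\rm out}$, whose union is a single cycle. An edge $xy$ contributes $N^{q-d(\pi_x,\pi_y)}$, where $q-d(\pi,\pi')$ is the number of cycles in $\pi\cup\pi'$. The function $d$ is a metric, being half the number of transpositions needed to write the permutation $\pi\pi'$. There are $w$ edge-disjoint paths from inputs to outputs, and along each one the distances sum to at least $q-1$. So the moment is $O(N^{qe-(q-1)w})$. Apply Markov's inequality with $q$ a large constant.
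\end{proof}

\begin{proof}[Proof of lemma \ref{piece}]
Expand $\Val(P,X)$ according to the set $U$ of vertices carrying the signal. The term $U=V$ is $\alpha^m(|u\rangle\langle u|)^{\otimes a}$. For any other $U$, let $r$ be the number of edges with exactly one end in $U$, and delete $U$ together with its edges. Contracting a leg of a standard Gaussian tensor with $u$ leaves a standard Gaussian tensor, and a factor $u$ on a terminal does not change the norm. The remaining network has $e=(p|V\setminus U|+2a-r)/2$ edges and some minimum cut $w$. By lemma \ref{flow}, the term has norm
\[
O\bigl(N^{-p|V\setminus U|/4+(e-w)/2+\delta}\bigr)=O\bigl(N^{(2a-r-2w)/4+\delta}\bigr).
\]
For $U=\emptyset$ we have $r=0$ and $w=a$, which gives the first claim. Otherwise, let $S\subseteq V\setminus U$ attain the minimum cut. In $P$ we have $|\partial S|+|\partial(S\cup U)|=2w+r$. These two cuts are not both trivial, so $2w+r\geq2a+1$, and the term has norm $O(N^{-1/4+\delta})$. Take $\delta$ small.
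\end{proof}

\subsection{Lower Bound for the Original Hamiltonian}
We now turn to the Hamiltonian $H$ of Ref.~\cite{H20}, on the symmetric subspace of $n=\nbos$ qudits, with $n$ large enough that $H$ is not zero. Let $b=1$ for even $p$ and $b=2$ for odd $p$. We need only the following feature of its definition:
\be
\label{form}
N^{-bp/4}H(T)=\sum_\Gamma c_\Gamma\Val(\Gamma,N^{-p/4}T),\qquad N^{-bp/4}E_0=\beta^b\bar c,\qquad\bar c=\sum_\Gamma c_\Gamma .
\ee
Here each $\Gamma$ is a heap on $n$ wires consisting of one tree piece with $b$ vertices, the same tensor is placed at every vertex, and the $c_\Gamma\geq0$ do not depend on $N$. This remains true if $T$ is symmetrized first.

We allow both ensembles considered in Ref.~\cite{H20}. In the real ensemble, $H(G)$ is understood to have its mean subtracted, which matters only for odd $p$. In the complex ensemble, $G$ is replaced by $G+iG'$ with $G'$ an independent copy. Define
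\be
\mu_p=\frac{(2p-2)^{p-1}}{(p(p-2))^{(p-2)/2}},\qquad\nu_p=\Bigl(\frac{4^{1/b}}{\mu_p}\Bigr)^{2/(p-2)} .
\ee

\begin{theorem}
\label{lower}
Let $p\geq3$ and $\delta>0$, and let $\beta>0$ be a sufficiently small constant. If $\nbos<(\nu_p-\delta)\tau$, then $H(G)$ has an eigenvalue larger than $E_0$ with probability bounded away from zero. Hence no $\emax$ that bounds the eigenvalues of $H(G)$ with high probability can satisfy Eq.~(\ref{old}).
\end{theorem}
\begin{proof}
Let $M=N^{-bp/4}H(G)$. Use color $1$ for $N^{-p/4}G$ and color $2$ for $N^{-p/4}G'$. In the real ensemble, $M=\sum c_\Gamma[\Gamma]$ with all vertices of color $1$. In the complex ensemble there are also constant multiples of terms $[\Gamma]$ that contain color $2$. These vanish on averaging over $G'$.

We build a variational state that depends on $G$. Let $n'\in\{n,n+1\}$ be even. If $n'=n+1$, the extra qudit is idle. For $m$ a multiple of $b$ with $pm\geq n'$, let
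\[
\Psi_m=\frac1{m!}\sum_D[D].
\]
The sum is over all perfect matchings of $n'$ terminals and the ports of $m$ labeled vertices of color $1$, with no edge between two terminals. We regard $\Psi_m$ as a vector on $n'$ qudits, and it is symmetric. The number of matchings, divided by $m!$, is
\[
y_m=\frac{(pm)!}{m!\,2^e\,e!},\qquad e=\frac{pm-n'}2 .
\]

Write $(\Psi,\Psi')=N^{-n'/2}\expec\langle\Psi|\Psi'\rangle$. By Wick's theorem, $([D],[D'])$ is a sum of nonnegative terms, one for each color-preserving bijection between the vertices. A bijection contributes $1$ if it carries $D$ to $D'$, since each of the $(pm+n')/2$ edges then gives its own loop. Otherwise it contributes at most $1/N$. So different $\Psi_m$ are orthogonal, and $(\Psi_m,[D])\to1$ for every $D$ in the sum defining $\Psi_m$. Hence $(\Psi_m,\Psi_m)\to y_m$. The only term of $[\Gamma][D]$ with $m+b$ vertices is $[\Gamma D]$, and $\Gamma D$ has no edge between two terminals. Hence
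\[
(\Psi_{m+b},M\Psi_m)=(\Psi_m,M\Psi_{m+b})\to\bar c\,y_m .
\]
All other $(\Psi_{m'},M\Psi_m)$ are nonnegative, by Eq.~(\ref{wick}).

Let $m_0$ be the least multiple of $b$ with $pm_0\geq\frac{2p-2}{p-2}n'$. Let $m_i=m_0+ib$ and $J=\lceil\sqrt n\rceil$, and put
\[
\Psi=\sum_{i=0}^J y_{m_i}^{-1/2}\Psi_{m_i},\qquad Y=N^{-n'/2}\langle\Psi|M-\beta^b\bar c|\Psi\rangle .
\]
Then
\[
\expec Y\geq(J+1)\bar c\,(\theta_n-\beta^b)-o(1),\qquad\theta_n=\frac2{J+1}\sum_{i=0}^{J-1}\sqrt{y_{m_i}/y_{m_{i+1}}}>0 .
\]
By lemma \ref{step}, $M\Psi$ is a combination of $O(1)$ terms $[D']$ with bounded coefficients. So $(M\Psi,M\Psi)=O(1)$, and $\expec|Y|=O(1)$ by Cauchy--Schwarz. The $L^1$ and $L^2$ norms of Gaussian polynomials of bounded degree are equivalent \cite{Jan}, so $\expec Y^2=O(1)$. If $\theta_n>\beta^b$, then $\Pr[Y>0]\geq(\expec Y)^2/\expec Y^2$ is bounded away from zero. When $Y>0$, there is an eigenvalue larger than $E_0$.

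It remains to check that $\theta_n>\beta^b$. As $n\to\infty$, uniformly for $m=m_i$,
\[
\frac{y_{m+b}}{y_m}\sim\Bigl(\frac{(pm)^p}{m(pm-n')^{p/2}}\Bigr)^b\sim\bigl(\mu_pn^{(p-2)/2}\bigr)^b .
\]
So $\theta_n\sim(\nu_p/n)^{b(p-2)/4}$, while $\beta^b=\tau^{-b(p-2)/4}$. This proves the inequality for $n_0\leq n<(\nu_p-\delta)\tau$, where $n_0$ depends only on $p$ and $\delta$. For $n<n_0$ it holds once $\beta$ is small.
\end{proof}

Remark: for even $p$, the theorem also holds for the Kikuchi matrix of Ref.~\cite{WEM}. Up to scale, that matrix comes from the symmetrized $H$ by dropping the terms whose $n+p/2$ indices are not distinct. The inner products above are sums of nonnegative contributions, and this removes only a fraction $O(1/N)$ of the leading contributions to $(\Psi_{m+b},M\Psi_m)$.

\section{Quantum and Classical Algorithms}
\label{algs}
We return to $B(X)$, assuming Eq.~(\ref{new}) and using the parameters chosen in section \ref{spectral}.

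\subsection{Chosen Input State}
Following Refs.~\cite{H20,SOKB}, we use the $s$ reserved tensors as a state,
\be
\psiin=\bigotimes_{i=1}^s\frac{|X_{K+i}\rangle}{|X_{K+i}|}.
\ee
This is a state on $ps\leq\ell+p-1$ qudits, and $B(X)$ acts on the first $\ell$ of them. Let $\gamma=N^{-(\ell+p)/4}$.

\begin{lemma}
\label{overlap}
In the spiked case, with high probability $|\Pi\psiin|\geq2\gamma$.
\end{lemma}
\begin{proof}
Condition on $X_1,\ldots,X_K$, and let $\chi=\Pi u^{\otimes ps}$. For $0\leq i\leq s$, let
\[
A_i=\bigl\langle\chi\big|X_{K+1}\otimes\cdots\otimes X_{K+i}\otimes(\alpha u^{\otimes p})^{\otimes(s-i)}\bigr\rangle .
\]
Then $A_0=\alpha^s|\chi|^2$. Given the earlier tensors, $A_i$ is Gaussian with mean $A_{i-1}$. Whatever its variance, a Gaussian with mean $x\neq0$ has density $O(1/|x|)$ on $[-|x|/2,|x|/2]$. So $|A_i|\geq|A_{i-1}|/\log N$, except with probability $O(1/\log N)$. With high probability also $|X_{K+i}|=O(N^{p/4})$. By theorem \ref{detrec}(a),
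\[
|\Pi\psiin|\geq\frac{|\langle\chi|\psiin\rangle|}{|\chi|}=\Omega\bigl(N^{-\epsilon/2-ps/4}(\log N)^{-s}\bigr),
\]
which exceeds $2\gamma$ for large $N$.
\end{proof}

\subsection{Implementation and Runtime}
A block encoding of a matrix is a unitary whose block with all ancillas in state $0$ is that matrix. We use three standard tools \cite{GSLW,YLC}.
\begin{itemize}
\item Block encodings can be multiplied and averaged, using each one once.
\item Given a block encoding of a Hermitian matrix, one can block encode any even real polynomial of it that is bounded by $1$ in absolute value on $[-1,1]$, with a number of uses proportional to the degree. For $0<x_0<1/3$ there is such a polynomial, of degree $O(x_0^{-1}\log(1/\delta))$, that is at most $\delta$ in absolute value for $|x|\leq2x_0$ and at least $1/2$ for $3x_0\leq|x|\leq1$.
\item If a circuit succeeds with amplitude at least $\gamma$, fixed-point amplitude amplification raises its success probability to $1-\delta$ with $O(\gamma^{-1}\log(1/\delta))$ uses, leaving the state on success unchanged. In any case, the amplitude grows at most in proportion to the number of uses.
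\end{itemize}
Let $\Lambda=h_kK^kN^\epsilon$, so that $\Vert B(X)\Vert\leq\Lambda$ with high probability. Rescaling the polynomial above gives $f$, of degree $O(N^\epsilon\log N)$, such that on $[-\Lambda,\Lambda]$ we have $|f|\leq1$ and
\[
|f(x)|\leq\gamma^4\ \text{ for }|x|\leq2\En,\qquad f(x)\geq1/2\ \text{ for }|x|\geq3\En .
\]

\begin{algorithm}[ht]
\caption{Quantum algorithm}
\label{qalg}
\begin{itemize}
\item[1.] Form $X_1,\ldots,X_{K+s}$. Compute classically the matrix $\Val(P,X)$ of every piece with distinct colors. Abort if one has norm larger than $N^{\epsilon/k}$.
\item[2.] Prepare $\psiin$, apply a block encoding of $f(B(X))$, and amplify with parameters $\gamma$ and $\delta=N^{-10}$. Report ``spiked'' on success and ``unspiked'' otherwise.
\item[3.] On success, repeat step 2 to obtain copies of the resulting state $\psi$. Estimate the entries of all $\sigma_{W,j}(\psi)$ to within $N^{-2}$, and apply lemma \ref{boost}.
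\end{itemize}
\end{algorithm}

\begin{theorem}
\label{runtime}
There is a constant $c_0$, depending only on $p$ and $\mathcal P$, with the following property. If $\beta^2\rho_\ell>1$, then algorithm \ref{qalg} achieves detection and recovery in time $O(N^{\ell/4+c_0})$, using $O(\log N)$ qubits and $O(N^{c_0})$ classical space. A classical algorithm achieves detection and recovery in time $O(N^{\ell+c_0})$.
\end{theorem}
\begin{proof}
By lemma \ref{piece}, with high probability step 1 does not abort. In the unspiked case, theorem \ref{norm} gives $|f(B(X))\psiin|\leq\gamma^4$, so the amplified success probability is $o(1)$.

In the spiked case, lemma \ref{overlap} gives $|f(B(X))\psiin|\geq\gamma$. So step 2 succeeds with probability at least $1-N^{-10}$, and it produces the real unit vector $\psi$ proportional to $f(B(X))\psiin$. The component of $\psi$ with eigenvalues in $[-2\En,2\En]$ has norm at most $\gamma^3$. Hence $|B(X)\psi|\geq\frac32\En$, and theorem \ref{detrec}(b) supplies the hypothesis of lemma \ref{boost}. After applying a block encoding of $N^{-\epsilon}W$ to $\psi$, each entry of $\sigma_{W,j}(\psi)$ is the quantum expectation value of an observable of norm at most $1$ on qudit $j$ and the ancillas. So $O(N^6\log N)$ copies suffice for step 3.

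Now consider the cost. Each $N^{-\epsilon/k}\Val(P,X)$ is a known matrix of norm at most $1$ on a number of qudits that depends only on $\mathcal P$. So a unitary dilation of it can be computed and implemented in time polynomial in $N$, with a degree depending only on $\mathcal P$. Taking $O(1)$ products and averages gives a block encoding of $B(X)/\Lambda$ on $O(\log N)$ qubits. The state $\psiin$ is a product of $O(1)$ known states on $p$ qudits each. The only factor in the runtime whose exponent depends on $\ell$ is therefore the number $O(\gamma^{-1}\log N)$ of amplification rounds.

Classically, compute $f(B(X))\psiin$ by applying the pieces one at a time to vectors of dimension $N^{ps}$. Compare its norm with $\gamma$, and compute the matrices $\sigma_{W,j}(\psi)$ directly.
\end{proof}

\section{Counting Networks}
\label{networks}
We now find how large $\ell$ must be for Eq.~(\ref{new}) to hold. Let $g_a$ be the number of tree pieces of arity $a$, up to renumbering the outputs. Such a piece has $m$ vertices, where $a-1=(p-2)m/2$. Define
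\be
\label{omega}
F(\xi)=\sum_{a\geq2}\frac{g_a}{(a-1)!}\,\xi^{a-1}\in[0,\infty],\qquad\omega_p=\sup_{\xi\geq0}\ \xi\,(1-F(\xi)).
\ee

The series $F$ counts tree pieces with one distinguished input and all other terminals unnumbered, with a factor $\xi$ for each other input. Rooting the tree at the distinguished input gives
\be
\label{trees}
F=\partial_\xi\Phi(\xi,\eta),\qquad\eta=\partial_\eta\Phi(\xi,\eta),\qquad\Phi(\xi,\eta)=\sum_{0\leq r\leq p/2}\frac{p!}{r!^2\,(p-2r)!}\,\xi^r\eta^{p-2r}.
\ee
Indeed, $\Phi$ counts the ways to divide the ports of a vertex into $r$ inputs, $r$ outputs, and $p-2r$ tree edges. The series $\eta$, which is the least nonnegative solution of the second equation, counts the branches that can hang from a tree edge.

For even $p=2r$ we have $\eta=0$ and $F=r\binom pr\xi^{r-1}$. So
\[
\omega_p=\Bigl(1-\frac1r\Bigr)\Bigl(r^2\binom pr\Bigr)^{-1/(r-1)},\qquad\omega_4=\frac1{48}.
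\]
For $p=3$ we have $\eta=6\xi+3\eta^2$ and $F=6\eta=1-\sqrt{1-72\xi}$. The supremum is attained at $\xi=1/108$, so $\omega_3=1/(108\sqrt3)$. Using only the two-vertex pieces would give the larger value $1/144$.

Let $\mathcal P_A$ be the set of tree pieces of arity at most $A$, where $A\geq p$. Define $F_A$ and $\omega_{p,A}$ by keeping only $a\leq A$ in Eq.~(\ref{omega}). The continuous functions $\xi(1-F_A(\xi))$ decrease with $A$, and they are negative outside a fixed compact interval. Hence $\omega_{p,A}\to\omega_p$.

\begin{lemma}
\label{growth}
Let $\mathcal P=\mathcal P_A$ and $\tau\geq1$. There is a constant $c_1$, depending only on $p$ and $A$, such that $\ell\geq\omega_{p,A}\tau+c_1\sqrt\tau$ implies $\beta^2\rho_\ell>1$.
\end{lemma}
\begin{proof}
Fix a numbering of the outputs for each of the $g_a$ pieces. A {\it letter} is one of these pieces placed on a set of $a$ wires, taken in increasing order. Up to renumbering its outputs, every heap is given by a word in the letters. By lemma \ref{cuts}, the heap determines its pieces and their partial order. Working forward from the inputs, it then determines the letter of each piece. So two words give the same heap, up to renumbering its outputs, exactly when they differ by commuting letters on disjoint wires. All $\ell!$ numberings of the outputs give different networks, because the ports are numbered and every vertex is connected to an input.

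Thus $z_\ell(t)=\sum_kh_kt^k/\ell!$ counts words modulo these commutations, with a factor $t$ for each vertex. The Cartier--Foata formula \cite{CF} states that $z_\ell(t)Q_\ell(t)=1$ as formal power series. Here $Q_\ell$ is the sum over sets of pairwise disjoint letters, with a factor $-t^m$ for each letter with $m$ vertices.

Suppose that $\beta^2\rho_\ell\leq1$. Put $\tau'=\tau+1$ and $t=(\tau')^{-(p-2)/2}<\beta^2$. Then $z_n(t)$ converges for every $n\leq\ell$, so $Q_n=Q_n(t)>0$. A letter of arity $a$ has $t^m=(\tau')^{1-a}$. Considering which letter, if any, covers wire $n$ gives
\[
Q_n=Q_{n-1}-\sum_{a\leq A}\binom{n-1}{a-1}g_a(\tau')^{1-a}Q_{n-a}.
\]
Set $\xi_n=nQ_{n-1}/(\tau'Q_n)$, and $\xi_n=0$ for $n\leq0$. For $1\leq n\leq\ell$, the recursion becomes
\be
\label{rec}
\frac n{\tau'}=\xi_n\Bigl(1-\sum_{a\leq A}\frac{g_a}{(a-1)!}\,\xi_{n-1}\cdots\xi_{n-a+1}\Bigr).
\ee
By induction, $\xi_n$ is nondecreasing. Hence
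\[
0<n/\tau'\leq\xi_n\bigl(1-F_A(\xi_{n-A})\bigr).
\]
In particular $F_A(\xi_{\ell-A})<1$, so $\xi_{\ell-A}$ is at most a constant $c_2$ that depends only on $p$.

Let $J=\lceil\sqrt\tau\rceil$. If $\ell>JA$, then one of the indices $n=\ell-A,\ell-2A,\ldots,\ell-JA$ has $\xi_n-\xi_{n-A}\leq c_2/J$. For that index, $n/\tau'\leq\omega_{p,A}+c_2/J$. So in every case
\[
\ell\leq JA+(\omega_{p,A}+c_2/J)\tau',
\]
which is less than $\omega_{p,A}\tau+c_1\sqrt\tau$ for a suitable $c_1$.
\end{proof}

Remark: for $p=4$ we have $g_2=12$, and $Q_\ell$ is a rescaled matching polynomial of the complete graph. So $\rho_\ell=12\zeta_\ell^2$ exactly, where $\zeta_\ell$ is the largest zero of the probabilists' Hermite polynomial of degree $\ell$.

\begin{theorem}
\label{main}
Let $p\geq3$ and $\delta>0$. For every sufficiently small constant $\beta>0$, with $\lambda=\beta N^{-p/4}$, there is a quantum algorithm on $O(\log N)$ qubits that achieves detection and recovery in time
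\[
O\Bigl(N^{\frac14(\omega_p+\delta)\beta^{-4/(p-2)}}\Bigr).
\]
There is a classical algorithm that does so with four times this exponent.
\end{theorem}
\begin{proof}
Choose $A$, independently of $\beta$, such that $\omega_{p,A}\leq\omega_p+\delta/2$. Let $\ell=\lceil\omega_{p,A}\tau+c_1\sqrt\tau\rceil$. By lemma \ref{growth}, theorem \ref{runtime} applies. Neither $c_0$ nor $c_1$ depends on $\beta$, so $\ell+4c_0\leq(\omega_p+\delta)\tau$ for large $\tau$.
\end{proof}

\begin{corollary}
\label{compare}
Let $0<\kappa<4\nu_p/\omega_p$, and let $\beta$ be a sufficiently small constant. Let $\nbos$ be any number of bosons for which Eq.~(\ref{old}) holds with some valid $\emax$. Then detection and recovery are possible in quantum time $O(N^{\nbos/\kappa})$ and in classical time $O(N^{4\nbos/\kappa})$. One may take $\kappa=35$ for $p=3$, $\kappa=28$ for $p=4$, and some $\kappa>4$ for every $p\geq3$.
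\end{corollary}
\begin{proof}
The runtimes follow from theorems \ref{lower} and \ref{main}, with $\delta$ small. We have $\mu_3=16/\sqrt3$ and $\mu_4=27$, so $\nu_3=3/64$ and $\nu_4=4/27$. This gives the two stated values.

For general $p$, let $a=1+b(p-2)/2$ be the least arity of a tree piece. By Eq.~(\ref{trees}), $F(\xi)\geq d\,\xi^{a-1}$, where $d=a\binom{2a}a$ for even $p$ and $d=\frac a2p^2\binom a{a/2}^2$ for odd $p$. Hence
\[
\omega_p^{a-1}\leq\frac{(1-1/a)^{a-1}}{ad}\leq\frac1{2ad}.
\]
Also $\nu_p^{a-1}=4/\mu_p^b$, and
\[
\mu_p=2^{p-1}(p-1)\Bigl(1+\frac1{p(p-2)}\Bigr)^{(p-2)/2}\leq2^{p-1}p .
\]
Using $\binom{2r}r\geq4^r/(2\sqrt r)$, we find that $(\nu_p/\omega_p)^{a-1}\geq8ad/\mu_p^b$ is at least $4\sqrt a$ for even $p$ and at least $2a$ for odd $p$. So $\nu_p>\omega_p$.
\end{proof}

\section{Discussion}
We have replaced the condition $E_0\geq(1+c)\emax$ by the counting condition $\beta^2\rho_\ell>1$, while keeping a quantum cost of $N^{1/4}$ per qudit. The proven gain is largest for $p=3,4$. The results are asymptotic: the number of terms in $B$ does not depend on $N$, but it is very large, and a practical algorithm would need a more economical way to sum them.

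Several questions remain. One is to let $\beta$ decay with $N$, which would require counting the subleading terms in Eq.~(\ref{wick}) uniformly in $\ell$. Another is whether pieces whose size grows with $\tau$ can lower the exponent enough to repay the cost of applying them. Finally, it remains open whether a quantum algorithm for this problem can be more than quartically faster than the classical algorithm given here.

\end{document}
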